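# Attention Sinks from Gradient Flow: A Square-Root Law for ‘Catch, Tag, Release’ in a Two-Layer Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models place attention sinks on the first token and on punctuation. Zhang, Khan and Papyan proposed that these sinks *catch*, *tag* and *release* the tokens that follow them, but left open whether the mechanism is necessary and whether training provably finds it. We study both questions for the task of averaging the numbers after the last of several identical separators.

Our model is a two-layer, single-head, attention-only transformer with one-hot embeddings, a concatenated residual stream and fixed values. Its second layer attends to ordinary words only. Both attention matrices are trained in full and simultaneously. The finite training set has at most $K\ge2$ separators per prompt and includes all such prompts with at most six words.

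The task can be solved to any accuracy with uniform first-layer attention, so no sink is necessary. We prove that gradient flow creates sinks nevertheless. Once the squared or cross-entropy loss falls below a threshold, which depends on the data and the size of the first-layer weights, first-layer attention to words tends to zero. In the limit, every separator receives exactly $1/\sqrt{K(K-1)}$ times the attention of the first token, and the second layer retrieves tokens by comparing tags through a rank-two matrix. For cross-entropy we obtain the same limit from scratch, provided the first layer starts near uniform attention and learns slowly enough.

## 1 Introduction

### 1.1 Counting by Recapture

An ecologist can count the fish in a lake by releasing a known number of marked fish and measuring their share of a later catch. An attention head can count sentences in the same way. A prompt has exactly one first token, so its share of the attention, relative to the share of the punctuation, reveals how many sentences have passed. All other tokens are bycatch. We describe a model in which training removes the bycatch and tunes the remaining ratio to an exact value.

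### 1.2 Sinks Beyond the First Token

Attention sinks are tokens that attract a large part of the attention of later tokens. They occur at the start of a prompt (Xiao et al., 2024) and at input-dependent positions such as punctuation (Sun et al., 2024; Yu et al., 2024). Zhang et al. (2025) found that sinks write shared vectors, or *tags*, into the tokens that attend to them, and that deeper layers use these tags.

They illustrated the mechanism with a hand-built two-layer transformer that averages the numbers after a single separator. They proved neither necessity nor convergence of training. In their experiments on this model, training succeeded in 4 of 10 runs when a strong sink was present at initialization, and in none when it was absent.

### 1.3 What Is Known About Their Origin?

The available theorems are of three kinds.

**The Task Requires Them.** Under suitable assumptions, softmax attention that must output zero on some inputs needs a first-token sink (Ran-Milo, 2026; Súkeník et al., 2026).

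**They Are Useful or Cheap.** Sinks limit the mixing of tokens (Barbero et al., 2025), and they can have a smaller weight norm than diagonal attention (Súkeník et al., 2026).

**The Optimizer Prefers Them.** Guo et al. (2024) analyze the growth of a first-token sink in a simplified dormant head. Closest to our work, Varre et al. (2026) train a single softmax vector together with a value matrix. Under the logistic loss the softmax becomes one-hot at a position selected by the initialization. Under the squared loss it generally concentrates only in part.

None of these results treats several sinks at input-dependent positions whose outputs are read by another attention layer.

### 1.4 Open Questions

**Q1:** *If a task can be solved without later sinks, does training create them anyway?*

A necessity theorem cannot answer this question.

**Q2:** *How is attention divided between the first token and the later sinks?*

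A one-hot limit cannot describe sinks that coexist in one head.

**Q3:** *How do identical separators produce different tags, and how are the tags read?*

Two full stops have the same embedding, yet they must distinguish the sentences that follow them.

**Q4:** *Can the mechanism be learned when no sink is present at initialization?*

### 1.5 Contributions

We answer these questions for the two-layer model of Section 2, trained by gradient flow on prompts with up to $K\ge2$ separators under Assumption 2.1.

- **A1:** Uniform attention solves the task to any accuracy (Proposition 2.2). Yet sinks form from *every* starting point with a bounded first layer and sufficiently small loss (Theorem 3.1).
- **A2:** From these starting points, the ratio of separator attention to first-token attention converges to $1/\sqrt{K(K-1)}$. The limit is the same for both losses. It does not depend on the vocabulary or on the lengths and frequencies of the training prompts.
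- **A3:** Along the same trajectories, each segment is tagged with its own mixture of the two sink vectors. The second layer grows along an explicit rank-two matrix that compares these mixtures.
- **A4:** Under cross-entropy, with a first layer that starts near uniform and learns slowly enough, the model first solves the task without sinks and then develops them (Theorem 3.2).

To our knowledge, this is the first proof that training produces the ‘catch, tag, release’ mechanism. It uses no weight decay and no symmetry of the word frequencies or of the initialization.

## 2 Posing a Problem with Many Separators

### 2.1 Setup

**Task:** Let $\mathcal W$ be a finite nonempty set of *words*. Let $\mathcal V=\mathcal W\cup\{B,P\}$, where $B$ stands for `[BOS]` and $P$ for `[SEP]`. A prompt $w=(w_1,\dots,w_T)$ starts with $B$, contains no other $B$, and ends with a word. Write $n_j$ for the number of separators among $w_1,\dots,w_j$. The word positions split into the last segment and the rest:

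$$J=\{j: w_j\in\mathcal W,\ n_j=n_T\},\qquad I=\{j: w_j\in\mathcal W,\ n_j<n_T\}.$$

Each word position carries a number $x_j$. The target is $\sum_jq_jx_j$, where $q$ is the uniform distribution on $J$.

**Assumption 2.1.** For some $K\ge2$, the training distribution is supported on finitely many prompts, each with at most $K$ separators. Every prompt with at most $K$ separators and at most six words has positive probability.

The probabilities are otherwise arbitrary, and longer prompts may be included.

**Embeddings:** Token $c$ is embedded as the one-hot vector $\mathbf e_c$. There are no positional encodings. The numbers $x_j$ serve only as values for the second layer.

**Model:** We use a disentangled transformer (Friedman et al., 2023; Nichani et al., 2024), in which the head output is appended to the residual stream. At a word position $j$, the first layer computes

$$A_{jk}=\frac{\exp S_{w_jw_k}}{\sum_{i\le j}\exp S_{w_jw_i}}\quad(k\le j),\qquad z_j=\sum_{k\le j}A_{jk}\mathbf e_{w_k},\qquad h_j=(\mathbf e_{w_j},z_j)\in\mathbb R^{\mathcal W}\oplus\mathbb R^{\mathcal V}.$$

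The second layer attends from the last position to the word positions:

$$\ell_j=h_T^\top Mh_j,\qquad p=\operatorname{softmax}\big((\ell_j)_{j\in I\cup J}\big),\qquad f=\sum_jp_jx_j .$$

The parameters are the unconstrained query-key matrices $S\in\mathbb R^{\mathcal W\times\mathcal V}$ and $M$. Matrix norms are Frobenius norms.

**Training:** We consider two losses, indexed by $\gamma\in\{1,2\}$:

$$L=\mathbb E\,\mathrm{KL}(q\,\|\,p)\quad(\gamma=1),\qquad\qquad L=\mathbb E\,\|p-q\|^2\quad(\gamma=2).$$

The first is the excess cross-entropy for predicting a random position of the last segment. The second is the mean squared error of $f$ when, given the prompt, the numbers are independent with mean zero and variance one. Neither loss supervises the first layer. For $\eta\in(0,1]$, the parameters follow the gradient flow

$$\dot S=-\eta\nabla_SL,\qquad \dot M=-\nabla_ML, \tag{1}$$

with time denoted by $\tau$.

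### 2.2 Solving the Task Without Sinks

Let $\mathcal H=\{(\mathbf e_a,\mathbf e_c):a\in\mathcal W,\ c\in\mathcal V\}$. Every $h_j$ is a convex combination of elements of $\mathcal H$. Let $\Pi_1$ be the orthogonal projection onto the span of $\mathcal H$, and $\Pi_2$ the one onto the span of its differences. The output depends only on the relative logits

$$u_j=\ell_j-\ell_T=h_T^\top\,\Pi_1M\Pi_2\,(h_j-h_T).$$

Put $\mathbf f_c=(0,\mathbf e_c)$ and

$$\Omega_0=\mathbf f_B\mathbf f_P^\top-\mathbf f_P\mathbf f_B^\top,\qquad \Omega=\Pi_1\Omega_0\Pi_2 .$$

Since $|\mathcal V|\ge3$, the vectors $\Pi_2\mathbf f_B$ and $\Pi_2\mathbf f_P$ are independent. So are $\Pi_1\mathbf f_B$ and $\Pi_1\mathbf f_P$, because $\Pi_2\Pi_1=\Pi_2$. Hence $\Omega$ has rank two.

Let $\rho_a=\exp(S_{aP}-S_{aB})$, so that $z_{jP}=\rho_{w_j}n_jz_{jB}$. For $M=C\Omega$ we get $u_j=-Cg_j(S)$, where

$$g_j(S)=z_{TP}z_{jB}-z_{TB}z_{jP}=z_{TB}\,z_{jB}\,(\rho_{w_T}n_T-\rho_{w_j}n_j). \tag{2}$$

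**Proposition 2.2.** *Let $S=0$, so that first-layer attention is uniform, and let $M=C\Omega$. Then $p\to q$ on every prompt as $C\to\infty$, and both losses tend to zero.*

*Proof.* By (2), $g_j(0)=(n_T-n_j)/(Tj)$. This is zero on $J$ and positive on $I$. ∎

## 3 Establishing That Training Selects ‘Catch, Tag, Release’

### 3.1 Main Result

Define

$$\rho_*=\frac1{\sqrt{K(K-1)}},\qquad g_*=\frac1{(\sqrt K+\sqrt{K-1})^2}.$$

> **Theorem 3.1 (Square-Root Law).** *Suppose Assumption 2.1 holds, and fix either loss. For every $R>0$ there is $\varepsilon_0>0$, depending on $R$, the loss and the training distribution, with the following property. Let $\eta\in(0,1]$, and start the flow (1) at any point with $\|S\|\le R$ and $L\le\varepsilon_0$. Then $L(\tau)=\Theta(1/\tau)$ as $\tau\to\infty$. Moreover, the following hold on every fixed prompt, whether or not it occurs in training, and at every word position $j$.*
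>
> - **Catch:** *The first token and the separators take all the attention. For $k\le j$,*
> $$\frac{A_{jk}}{A_{j1}}=\begin{cases}\rho_*+O(1/\sqrt{\log\tau})&\text{if }w_k=P,\\ O(1/\log\tau)&\text{if }w_k\in\mathcal W.\end{cases}$$
> - **Tag:** *The head output converges to a tag that depends only on the segment:*
> $$z_j\to\frac{\mathbf e_B+n_j\rho_*\mathbf e_P}{1+n_j\rho_*}.$$
> - **Release:** *The second layer retrieves the words whose tag matches that of the last word:*
> $$M(\tau)=\frac{\log\tau}{\gamma g_*}\,\Omega+O(1),\qquad f\to\frac1{|J|}\sum_{i\in J}x_i .$$
>
> *The implied constants may depend on the trajectory and the prompt.*

The proof is in Appendix A. The theorem allows equal learning rates, and it applies to the solutions of Proposition 2.2 for all large $C$. Thus a model that is already almost perfect with exactly uniform attention acquires sinks if training continues.

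For $K=2$, a word after one separator gives the first token and that separator limiting weights of about $0.59$ and $0.41$. After two separators the weights are about $0.41$, $0.29$ and $0.29$. For large $K$, each separator receives a share of order $1/K$, while the first token keeps about one half or more on every training prompt. One objective therefore produces both a dominant first-token sink and weaker sinks on punctuation.

### 3.2 Emergence from a Sink-Free Initialization

> **Theorem 3.2.** *Suppose Assumption 2.1 holds and $\gamma=1$. For all $R,\delta>0$ there is $\eta_0\in(0,1]$ such that the following holds whenever $0<\eta\le\eta_0$, $\|S(0)\|\le\eta_0$ and $\|M(0)\|\le R$. At some finite time, $L\le\delta$ and $\|S\|\le\delta$. As $\tau\to\infty$, all conclusions of Theorem 3.1 hold.*

The proof is in Appendix B. Both conditions on the first layer can be met by scaling its logits. Write $S=S'/\sqrt d$, draw $S'$ and $M$ with standard Gaussian entries, and train them at the same rate. Then $\eta=1/d$, and the theorem applies with probability tending to one as $d\to\infty$.

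### 3.3 Explaining the Square Root

The proof begins with a rigidity statement. Averaging requires equal logits across the last segment. This forces $\Pi_1M\Pi_2$ to be close to a multiple $C\Omega$, and it forces all the $\rho_a$ to be close to one value $\rho$. The remaining loss is of order $e^{-\gamma Cg}$, where the *margin* $g$ is the smallest $g_j$ over $j\in I$ and over training prompts.

By (2), attention spent on words reduces the margin. Without such attention, the two segments that are hardest to distinguish have $K-1$ and $K$ preceding separators. Their margin is

$$\frac{\rho}{(1+(K-1)\rho)(1+K\rho)},$$

which attains its maximum $g_*$ at $\rho=\rho_*$. Uniform attention can have a margin of order $1/T^2$. Sinks raise it to about $1/(4K)$ at every length.

The loss is not convex in $(S,M)$, but each $\log g_j$ is concave in the first layer when the $\rho_a$ agree. This lets us prove convergence to the globally optimal margin. The main difficulty is that the rigidity estimate deteriorates exponentially in $\|S\|$, and $\|S\|$ diverges as the sinks form. We overcome it by proving $\|S\|=O(\sqrt{\log(1/L)})$ along the flow.

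## 4 Additional Related Works

**Implicit Bias.** Margin maximization is known for linear classifiers (Soudry et al., 2018) and for token selection in one attention layer (Tarzanagh et al., 2023). Gonon et al. (2026) study it under the squared loss in a two-layer model with a frozen first layer. Our smoothed margin is adapted from Lyu and Li (2020), whose theorem concerns homogeneous networks and yields first-order optimality. Our model is not homogeneous in $S$, and we identify the global optimum. Comparing the trajectory with a reference point follows the convex analysis of Ji and Telgarsky (2019). Slow inner layers are used, for example, by Marion and Berthier (2023).

**Counting and Broadcasting.** Counting against a first token is an established construction (Weiss et al., 2021; Kazemnejad et al., 2023). The comparison in (2) is related to the layer-norm hash of Merrill and Sabharwal (2024), which also compares counts independently of their scale. Fesser et al. (2026) distinguish sinks that suppress an update from sinks that broadcast information, and observe both in trained models. The sinks in Theorem 3.1 carry information that the next layer uses.

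## 5 Conclusion

In the model studied here, the task does not require sinks, but gradient flow creates them because they enlarge the margin between segments. Maximizing that margin determines which tokens become sinks, how they share attention, and which tags they distribute. The same trajectories produce a rank-two retrieval matrix, in line with the hypothesis of Zhang et al. (2025) that the mechanism occupies a low-rank part of the weights. Appendix C states the limits of the analysis.

## A Proof of Theorem 3.1

**Conventions.** Constants in $O$, $\lesssim$ and $\asymp$ depend only on the training distribution. A subscript $R$ allows dependence on $R$ as well. They do not depend on $\eta$ until Step 5 of Part 4. We write

$$U\preceq V\quad\text{if}\quad U\le e^{c(1+\|S\|)}V\ \text{ for some such constant }c .$$

Unless a prompt is fixed, sums and extrema over $I$ or $J$ range over all training prompts and their positions.

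Put

$$\lambda=\log(1/L),\qquad Q=-\dot L=\eta\|\nabla_SL\|^2+\|\nabla_ML\|^2 .$$

The loss is smooth and positive, and the speed of the flow is at most $\sqrt Q$. The flow therefore exists for all time.

**Coordinates.** Let $\mathcal S$ be the linear space of matrices $S$ for which $\rho_a$ does not depend on $a$. Let $\mathcal N=\{M:\Pi_1M\Pi_2=0\}$. Decompose orthogonally

$$S=X+D,\qquad M=M_{\mathcal N}+C\Omega+E,$$

where $X\in\mathcal S$, $D\perp\mathcal S$, $M_{\mathcal N}\in\mathcal N$ and $E\perp\mathcal N+\mathbb R\Omega$. The part $M_{\mathcal N}$ does not affect the loss and never moves. Set

$$Y=\|E\|+|C|\,\|D\|,\qquad \omega=\max_{j\in J}|u_j|,\qquad g(X)=\min_{j\in I}g_j(X).$$

Each $z_j$ is a softmax of a row of $S$ shifted by logarithms of token counts. Hence $h_j$, $g_j$ and their first two derivatives are bounded uniformly in $S$. In particular,

$$u_j=-Cg_j(S)+h_T^\top E(h_j-h_T)=-Cg_j(X)+O(Y). \tag{3}$$

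### A.1 Part 1: Maximizing the Margin

**Lemma A.1.**

(a) *On $\mathcal S$, $g_j=0$ for $j\in J$. For $j\in I$, we have $0<g_j\le1$, and $\log g_j$ is concave with bounded gradient. In particular, $1\preceq g(X)$.*

(b) *Let $X\in\mathcal S$ have common ratio $\rho$, and let $v=\max_{a,b\in\mathcal W}e^{X_{ab}-X_{aB}}$. Then*

$$\frac1{g(X)}\ge\frac1{g_*}+v+\frac{(1-\rho/\rho_*)^2}{\rho}.$$

(c) *For $0<v\le1$, define $X^v\in\mathcal S$ by $X^v_{aB}=0$, $X^v_{aP}=\log\rho_*$ and $X^v_{ab}=\log v$ for words $a,b$. Then $\log g(X^v)\ge\log g_*-O(v)$.*

*Proof.* (a) On $\mathcal S$, equation (2) reads $g_j=z_{TB}z_{jB}\rho(n_T-n_j)$, which is at most $z_{TP}z_{jB}\le1$. The function $\log\rho$ is linear, and each $\log z_{jB}$ is a linear function minus a log-sum-exp. This gives concavity and the gradient bound. The gradient bound and $\|X\|\le\|S\|$ give $1\preceq g(X)$.

(b) Choose $a,b$ attaining $v$, and consider the position of $b$ in the training prompt $BP^{K-1}bPa$. It gives

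$$\frac1{g(X)}\ge\frac{(1+(K-1)\rho)(1+K\rho+v)}{\rho}\ge\frac1\rho+2K-1+\frac{\rho}{\rho_*^2}+v .$$

Now use $1/g_*=2K-1+2/\rho_*$.

(c) At $X^v$ we have $z_{jB}\ge(1+\rho_*n_j)^{-1}(1+Tv)^{-1}$. With $\phi(n)=\rho_*n/(1+\rho_*n)$, it follows that

$$g_j(X^v)\ge(1+Tv)^{-2}\big(\phi(n_T)-\phi(n_j)\big).$$

The function $\phi$ is increasing and concave. For $j\in I$, the last factor is therefore at least $\phi(K)-\phi(K-1)=g_*$. ∎

### A.2 Part 2: Equal Logits Force Tag Matching

**Lemma A.2.** *For all parameters, $\omega\lesssim Y\preceq\omega$.*

*Proof.* The first bound follows from (3) and Lemma A.1(a). For the second, write $U\approx V$ if $|U-V|\preceq\omega$. This relation is preserved by sums of boundedly many terms. It is also preserved by multiplying or dividing by $e^{S_{ac}}$, $\rho_a$, or a first-layer softmax denominator.

For $a,b\in\mathcal W$ and $c,d\in\mathcal V$, put

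$$[ac|bd]=(\mathbf e_a,\mathbf e_c)^\top M(\mathbf e_b,\mathbf e_d).$$

Fix a word $o$. Subtracting the matrix $M(\mathbf e_o,\mathbf e_o)(\mathbf 1,0)^\top\in\mathcal N$ from $M$ changes neither $Y$ nor $\omega$. We may thus assume that $[ac|oo]=0$ for all $a,c$.

*Test prompts.* Fix words $a,b,d$, a number $n\in\{0,1,2\}$, and optionally one extra word. These words need not be distinct. Consider the prompts that start with $BP^n$, continue with $b,d,o,o$ and the extra word in any order, and end with $a$. All are training prompts, and all their words lie in $J$.

These prompts have the same token counts $N_c$, and hence the same $h_T$ and $\ell_T$. For any word $b'$ and token $d'$, set

$$y(b',d')=h_T^\top M(\mathbf e_{b'},\mathbf e_{d'})=\frac{\sum_ce^{S_{ac}}N_c\,[ac|b'd']}{\sum_ce^{S_{ac}}N_c},\qquad \tilde y=y-\ell_T .$$

Then $u_j=\sum_{d'}z_{jd'}\,\tilde y(w_j,d')$.

*Word coordinates.* Place $b$ immediately after the separators. The bound $|u_j|\le\omega$ at its position gives

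$$e^{S_{bB}}\tilde y(b,B)+ne^{S_{bP}}\tilde y(b,P)+e^{S_{bb}}\tilde y(b,b)\approx0. \tag{4}$$

Placing $d$ first and $b$ second gives (4) with the additional term $e^{S_{bd}}\tilde y(b,d)$. Hence $\tilde y(b,d)\approx0$.

The same argument applies to the pair $(o,o)$. Since $y(o,o)=0$, it gives $\ell_T\approx0$. Therefore

$$\sum_ce^{S_{ac}}N_c\,[ac|bd]\approx0 .$$

Comparing this relation with and without an extra word $c$ isolates the term of that word. Comparing $n=0$ with $n=1$ isolates $c=P$. Only $c=B$ then remains, and $N_B=1$. We conclude that

$$[ac|bd]\approx0\qquad(a,b,d\in\mathcal W,\ c\in\mathcal V). \tag{5}$$

*Sink coordinates.* Put $\alpha_{ac}=[ac|oB]$ and $\beta_{ac}=[ac|oP]$. For every token $d'$,

$$(\mathbf e_b,\mathbf e_{d'})=(\mathbf e_o,\mathbf e_{d'})+(\mathbf e_b,\mathbf e_o)-(\mathbf e_o,\mathbf e_o). \tag{6}$$

With (5), this gives $[ac|bB]\approx\alpha_{ac}$ and $[ac|bP]\approx\beta_{ac}$. Using $\ell_T\approx0$ and (5), relation (4) becomes

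$$\sum_ce^{S_{ac}}N_c\,(\alpha_{ac}+n\rho_b\beta_{ac})\approx0 .$$

The extra word again isolates each word $c$. Taking $n=0,1$ then shows $\alpha_{ac}\approx\beta_{ac}\approx0$ for $c\in\mathcal W$. What remains is

$$\alpha_{aB}+n(\rho_a\alpha_{aP}+\rho_b\beta_{aB})+n^2\rho_a\rho_b\beta_{aP}\approx0\qquad(n=0,1,2).$$

All three coefficients of this quadratic are therefore $\approx0$.

Let $C'=\beta_{oB}$. Applying (6) in the left argument gives $\beta_{aB}=\beta_{oB}+\beta_{ao}-\beta_{oo}\approx C'$. The middle coefficient with $b=a$ now gives $\alpha_{aP}\approx-C'$. With general $b$, it gives $C'(\rho_b-\rho_a)\approx0$.

*Conclusion.* We have shown that $h^\top(M-C'\Omega_0)h'\approx0$ for all $h,h'\in\mathcal H$. By equivalence of norms in finite dimension,

$$\|(C-C')\Omega+E\|=\|\Pi_1(M-C'\Omega_0)\Pi_2\|\preceq\omega .$$

Hence $\|E\|\preceq\omega$ and $C\approx C'$, so $C(\rho_b-\rho_a)\approx0$. Finally,

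$$\|D\|\lesssim\max_{a,b}|\log\rho_a-\log\rho_b|\preceq\max_{a,b}|\rho_a-\rho_b|,$$

which yields $|C|\,\|D\|\preceq\omega$. ∎

### A.3 Part 3: Reducing the Gradient

For each prompt, let $m=|J|$ and let $\bar u$ be the mean of $u$ on $J$. Define

$$\Psi(u)=\mathbb E\Big[\frac1m\sum_{j\in I}e^{u_j}\Big]\quad(\gamma=1),\qquad \Psi(u)=\mathbb E\Big[\frac1{m^2}\sum_{j\in I}e^{2u_j}+\frac1{m^3}\Big(\sum_{j\in I}e^{u_j}\Big)^2\Big]\quad(\gamma=2),$$

where the sums are within a prompt. With $\epsilon=\max_{j\in I}e^{u_j}$, these formulas give

$$\Psi\asymp\epsilon^\gamma,\qquad 0\le\partial_j\Psi\lesssim e^{u_j}\epsilon^{\gamma-1},\qquad \sum_{j\in I}\partial_j\Psi=\gamma\Psi. \tag{7}$$

Let $r_j$ be the derivative of $L$ with respect to the logit $\ell_j$ of a training prompt $w$. These derivatives sum to zero on each prompt, so $\nabla L=\sum_jr_j\nabla u_j$.

**Lemma A.3.** *If $L$ is below a sufficiently small constant, then $L\asymp\omega^2+\epsilon^\gamma$, and*

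$$r_j=\gamma\Pr(w)\,m^{-\gamma}(u_j-\bar u)+O(L)\quad(j\in J),\qquad r_j=\partial_j\Psi(u)+O\big(e^{u_j}L^{3/2-1/\gamma}\big)\quad(j\in I).$$

*In particular, $r_j=O(L)$ for $j\in I$.*

*Proof.* Small loss makes $p$ close to $q$ on every training prompt. Since $e^{u_j}=p_j/p_T$, both $\omega$ and $\epsilon$ are small.

Fix a prompt. Let $\sigma$ be the softmax of $u$ restricted to $J$, and let $p_I=\sum_{j\in I}p_j$. Then

$$\mathrm{KL}(q\|p)=\mathrm{KL}(q\|\sigma)-\log(1-p_I),\qquad \|p-q\|^2=(1-p_I)^2\|\sigma-q\|^2+\frac{p_I^2}m+\sum_{j\in I}p_j^2 .$$

Both $\mathrm{KL}(q\|\sigma)$ and $\|\sigma-q\|^2$ are comparable to $\sum_{J}(u_j-\bar u)^2$. This sum is comparable to $\max_Ju_j^2$ because $u_T=0$. Also, $p_j\asymp e^{u_j}$. Averaging over prompts proves the first claim.

It follows that $p_j=m^{-1}e^{u_j}(1+O(\sqrt L))$ at all word positions, and that $\sigma_j-1/m=(u_j-\bar u)/m+O(L)$ on $J$. Direct differentiation gives

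$$\frac{r_j}{\Pr(w)}=p_j-q_j\quad(\gamma=1),\qquad \frac{r_j}{\Pr(w)}=2p_j\Big(p_j-q_j+\frac{p_I}m-\|p-q\|^2\Big)\quad(\gamma=2).$$

On $J$, use $p_j-q_j+p_I/m=(1-p_I)(\sigma_j-1/m)$ and $p_I=O(L^{1/\gamma})$. On $I$, use $q_j=0$ and the expansion of $p_j$. For $\gamma=2$, also use $\|p-q\|^2=O(L)$. This gives both formulas. ∎

Define the reduced loss and its weights by

$$F(X,C)=\Psi\big((-Cg_j(X))_{j\in I}\big),\qquad \pi_j=\partial_j\Psi\big((-Cg_i(X))_{i\in I}\big).$$

For $C\ge0$, writing $g_j=g_j(X)$ and $g=g(X)$, equation (7) gives

$$F\asymp e^{-\gamma Cg},\qquad 0\le\pi_j\lesssim Fe^{-C(g_j-g)},\qquad \sum_{j\in I}\pi_j=\gamma F . \tag{8}$$

We also have

$$-\partial_CF=\sum_{j\in I}\pi_jg_j\in[\gamma gF,\gamma F],\qquad -\nabla_XF=C\sum_{j\in I}\pi_jg_j\nabla\log g_j , \tag{9}$$

where gradients in $X$ are taken within $\mathcal S$.

For a small constant $\kappa>0$, consider the region

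$$\mathcal G=\{(S,M):1+\|S\|\le\kappa\lambda\}.$$

In $\mathcal G$ we have $L\le e^{-1/\kappa}$ and $e^{c(1+\|S\|)}\le L^{-c\kappa}$. The symbol $\preceq$ is used finitely many times. We can therefore fix $\kappa$ so that, in $\mathcal G$, every factor it hides is at most $L^{-1/100}$, and $L$ is smaller than each fixed constant required below.

**Lemma A.4.** *In $\mathcal G$, we have $Y\le L^{1/4}$, $C\ge1$, $C\gtrsim\lambda$ and $L\asymp\omega^2+F$. Moreover,*

$$\omega\preceq\|\nabla L\|+L, \tag{10}$$

$$\|\nabla_{(X,C)}L-\nabla F\|\preceq\|\nabla L\|^2+L^{3/2}\lambda, \tag{11}$$

$$\min(L^2,\eta L)\preceq Q. \tag{12}$$

*Proof.* Lemmas A.2 and A.3 give $Y\preceq\sqrt L$, so $Y\le L^{1/4}$. By (3),

$$e^{-Cg_j(X)}\asymp e^{u_j}\lesssim L^{1/\gamma}\qquad(j\in I).$$

Thus $Cg_j(X)\ge\lambda/\gamma-O(1)$. Since $0<g_j(X)\le1$, the bounds on $C$ follow. We also obtain $F\asymp\epsilon^\gamma$ and $\|D\|\le Y$.

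*Proof of (10).* Let $u_j'$ be the derivative of $u_j$ in the direction $(D,E)$, which has norm at most $Y$. By (3),

$$u_j'=-C\langle\nabla_S g_j(S),D\rangle+h_T^\top E(h_j-h_T)+O(\|E\|\,\|D\|)=O(Y).$$

For $j\in J$ we have $g_j(S-D)=0$. Taylor's theorem then gives $\langle\nabla_S g_j(S),D\rangle=g_j(S)+O(\|D\|^2)$, so $u_j'=u_j+O(Y^2)$. By Lemma A.3, for some constant $c>0$,

$$Y\|\nabla L\|\ge\sum_jr_ju_j'\ge c\,\omega^2-O(\omega Y^2+LY).$$

Since $Y\preceq\omega$ and $Y^2\preceq L$, this gives $\omega^2\preceq\omega(\|\nabla L\|+L)$, proving (10).

*Proof of (11).* Differentiating the exact expression in (3) gives

$$\nabla_{(X,C)}u_j=-\nabla_{(X,C)}\big(Cg_j(X)\big)+O(Y).$$

The $O(Y)$ terms contribute at most $O((\omega+L)Y)\preceq\omega^2+L^{3/2}$ to $\nabla_{(X,C)}L$. The main term vanishes for $j\in J$. For $j\in I$, it has norm $O(Cg_j)$ by Lemma A.1(a).

For $j\in I$, equation (3) gives $\partial_j\Psi(u)=\pi_j(1+O(Y))$. Together with (7) and Lemma A.3, this yields

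$$|r_j-\pi_j|\preceq e^{-Cg_j}L^{3/2-1/\gamma}.$$

Since $Cg_j\ge\lambda/\gamma-O(1)$, we have $Cg_je^{-Cg_j}\lesssim\lambda L^{1/\gamma}$. Replacing $r_j$ by $\pi_j$ in the main terms therefore costs $\preceq L^{3/2}\lambda$, and it turns their sum into $\nabla F$. The total error is $\preceq\omega^2+L^{3/2}\lambda$. Now apply (10).

*Proof of (12).* By (9) and Lemma A.1(a), $F\preceq-\partial_CF$. Combining this with (10), (11) and $L\asymp\omega^2+F$ gives

$$L\preceq\|\nabla_ML\|+\|\nabla L\|^2+L^{3/2}\lambda .$$

In $\mathcal G$ the last term can be absorbed into the left side. Thus $L\preceq\sqrt Q+Q/\eta$, which implies (12). ∎

### A.4 Part 4: Following the Flow

Each smallness condition on $\varepsilon_0$ below is independent of $\eta$. We first require $R+2\le\frac\kappa2\log(1/\varepsilon_0)$.

**Step 1: Reaching $L\le\eta^2$.** As long as $\|S\|\le R+1$ and $L\ge\eta^2$, the flow lies in $\mathcal G$. By (12),

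$$\|\dot S\|\le\sqrt{\eta Q}\lesssim_RQ\max\Big(\frac{\sqrt\eta}L,\frac1{\sqrt L}\Big)\le QL^{-3/4}.$$

The integral of the right side is at most $4\varepsilon_0^{1/4}$. For small $\varepsilon_0$, the matrix $S$ thus moves by less than one during this period. Also, $Q\gtrsim_R\eta^4$, so the period is finite.

We restart time at its end. We may now assume $\|S(0)\|\le R+1$ and $L(0)\le\min(\varepsilon_0,\eta^2)$.

Let $\tau_*$ be the first exit time from $\mathcal G$. Until Step 4 is complete, all times lie in $[0,\tau_*)$. There, (12) gives $L^2\preceq Q$, and $\|\nabla L\|^2\le Q/\eta\le QL^{-1/2}$. The right side of (11) is thus $\preceq QL^{-1/2}\lambda$. With $\xi=QL^{-3/4}$, we obtain

$$\dot X=-\eta\nabla_XF+\xi_X,\qquad \dot C=-\|\Omega\|^{-2}\partial_CF+\xi_C,\qquad \|\xi_X\|+|\xi_C|\le\xi, \tag{13}$$

and

$$L^{3/2}\le\xi,\qquad \int_s^{\tau_*}\xi\le4L(s)^{1/4}. \tag{14}$$

**Step 2: The Margin Almost Increases.** By (8), there is a constant $c_1$ for which

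$$\mu(X,C)=\frac{\log(1/F)-c_1}{\gamma C}\qquad\text{satisfies}\qquad g-O(1/C)\le\mu\le g .$$

Its derivatives are

$$\nabla_X\mu=-\frac{\nabla_XF}{\gamma CF},\qquad \partial_C\mu=\frac1C\Big(\frac{-\partial_CF}{\gamma F}-\mu\Big).$$

By (8) and (9), both are bounded, and $\partial_C\mu\ge0$. The two gradient terms in (13) therefore contribute nonnegatively to $\dot\mu$, so $\dot\mu\ge-O(\xi)$. For $s\le\tau$, integration gives

$$g(X(\tau))\ge g(X(s))-O\big(1/C(s)+L(s)^{1/4}\big). \tag{15}$$

By Lemma A.1(a), $g(X(0))\ge2g_0$ for some $g_0=g_0(R)>0$. Since $C(0)\gtrsim\log(1/\varepsilon_0)$, a small $\varepsilon_0$ ensures $g(X(\tau))\ge g_0$ throughout. In particular, $-\partial_CF\asymp_RF$.

**Step 3: Two Integral Bounds.** Fix $\tau$ and put $\Lambda=\lambda(\tau)\ge1$. We claim that

$$\int_0^\tau F\lesssim_R\Lambda,\qquad \int_0^\tau CF\lesssim_R\Lambda^2. \tag{16}$$

Let $C_1=3\Lambda/g_0$. At any time $s\le\tau$ with $C(s)>C_1$,

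$$F\le CF\lesssim_Re^{-g_0C/2}\le L(\tau)^{3/2}\le L(s)^{3/2}\le\xi(s).$$

By (14), these times contribute $O_R(1)$ to both integrals.

If some time in $[0,\tau]$ has $C\le C_1$, let $s_1$ be the last one. Integrating the equation for $C$ in (13) gives

$$\int_0^{s_1}F\lesssim_RC(s_1)-C(0)+\int_0^{s_1}\xi\le C_1+4 .$$

At the times with $C\le C_1$ we also have $CF\le C_1F$. This proves (16).

**Step 4: The Flow Stays in $\mathcal G$.** Keep $\tau$ and $\Lambda$ fixed. Let $X^\circ$ be the matrix of Lemma A.1(c) with $v=1/\Lambda$, so that $\|X^\circ\|\lesssim1+\log\Lambda$. Put $\Delta=g_*-g(X)$, which is nonnegative by Lemma A.1(b).

For $j\in I$, concavity and Lemma A.1(c) give

$$\langle\nabla\log g_j(X),X-X^\circ\rangle\le\log\frac{g_j(X)}{g_j(X^\circ)}\le\log\frac{g_j}{g}-\log\frac{g_*}{g}+O(1/\Lambda)\le\frac{g_j-g}{g_0}-\Delta+O(1/\Lambda).$$

Multiply by $C\pi_jg_j$ and sum over $j\in I$. By (8), $C\pi_j(g_j-g)\lesssim F$. Equations (9) and (13) therefore give, for $s\le\tau$,

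$$\frac12\frac{d}{ds}\|X-X^\circ\|^2+\eta g_0\,CF\Delta\le O_R\big(F+CF/\Lambda\big)+\xi\,\|X-X^\circ\| .$$

Let $H=\sup_{s\le\tau}\|X(s)-X^\circ\|$. The initial squared distance is $O_R((1+\log\Lambda)^2)=O_R(\Lambda)$. Integrating and using (14) and (16), we find that for every $s\le\tau$,

$$\frac12\|X(s)-X^\circ\|^2+\eta g_0\int_0^sCF\Delta\le O_R(\Lambda)+4H .$$

Taking the supremum over $s$ gives $H\lesssim_R\sqrt\Lambda$. Since $\|D\|\le Y\le1$, we conclude that

$$1+\|S(\tau)\|\lesssim_R\sqrt{\lambda(\tau)},\qquad \eta\int_0^\tau CF\Delta\lesssim_R\lambda(\tau). \tag{17}$$

We have $\lambda(\tau)\ge\log(1/\varepsilon_0)$. For small $\varepsilon_0$, the first bound thus gives $1+\|S\|\le\kappa\lambda/2$ on $[0,\tau_*)$. By continuity, $\tau_*=\infty$.

**Step 5: Rates.** From here on, constants may depend on the trajectory. Since $\dot L\le-L^{2.01}$, we have $L\to0$. Lemma A.4 gives $C\gtrsim\lambda$, while (13) and (16) give $C\lesssim\lambda$. Hence $C\asymp\lambda\to\infty$ and $L^{1/4}\lesssim1/C$.

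By (15), $\Delta(\tau)\le\Delta(s)+O(1/C(s))$ for $s\le\tau$. Multiply by $C(s)F(s)$ and integrate. By (16) and (17),

$$\Delta(\tau)\int_0^\tau CF\lesssim C(\tau).$$

On the other hand, $C\dot C\lesssim CF+C\xi$, and

$$\int_0^\infty C\xi\lesssim\int_0^1t^{-3/4}\log(1/t)\,dt<\infty .$$

So $\int_0^\tau CF\gtrsim C(\tau)^2$ for large $\tau$, and therefore $\Delta=O(1/C)$.

It follows from (8) that $F\asymp e^{-\gamma g_*C}$. The function $\tilde C(\tau)=C(\tau)-\int_0^\tau\xi_C$ differs from $C$ by $O(1)$. By (13), it satisfies $d\tilde C/d\tau\asymp e^{-\gamma g_*\tilde C}$. Thus $e^{\gamma g_*\tilde C}\asymp\tau$ for large $\tau$, and

$$C=\frac{\log\tau}{\gamma g_*}+O(1),\qquad F\asymp\frac1\tau,\qquad \Delta=O\Big(\frac1{\log\tau}\Big). \tag{18}$$

In particular, $L\gtrsim1/\tau$. For the upper bound, suppose $\tau L$ exceeds a sufficiently large constant. Then $L\asymp\omega^2+F$ forces $L\lesssim\omega^2$. By (10), $L\preceq Q/\eta+L^2$, and so $Q\gtrsim L^{1.01}$. For large $\tau$ this makes $\frac{d}{d\tau}(\tau L)=L-\tau Q$ negative. Hence $\tau L$ is bounded, and $L=\Theta(1/\tau)$.

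### A.5 Part 5: ‘Catch, Tag, Release’

**Catch.** By (18), $1/g(X)-1/g_*=O(1/\log\tau)$. Lemma A.1(b) gives

$$v=O(1/\log\tau),\qquad \rho=\rho_*+O(1/\sqrt{\log\tau}).$$

On any prompt, $A_{jk}/A_{j1}=\exp(S_{w_jw_k}-S_{w_jB})$. Since $\|S-X\|\le Y=O(\tau^{-1/4})$, the stated estimates follow.

**Tag.** Each row of $A$ sums to one. On a fixed prompt, the first token therefore receives limiting weight $1/(1+n_j\rho_*)$. Each of the $n_j$ separators receives $\rho_*/(1+n_j\rho_*)$, and the words receive zero. This gives the limit of $z_j$.

**Release.** The formula for $M$ follows from (18), because $E\to0$ and $M_{\mathcal N}$ is constant. Equations (2) and (3) hold for every fixed prompt, including those outside the training set. For $j\in J$ they give $u_j=O(Y)\to0$. For $j\in I$,

$$g_j(X)\to\frac{\rho_*(n_T-n_j)}{(1+\rho_*n_T)(1+\rho_*n_j)}>0,$$

so $u_j\to-\infty$. Hence $p\to q$, and $f$ converges to the average over the last segment. ∎

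## B Proof of Theorem 3.2

Let $\varepsilon_0$ be the threshold of Theorem 3.1 for radius one, and put $\delta'=\min(\delta,\varepsilon_0,1)$. By Proposition 2.2, there is $M^\circ$ with $L(0,M^\circ)\le\delta'/4$.

First take $\eta=0$ and $S(0)=0$, so that $S$ stays zero. The logits are linear in $M$, so the cross-entropy loss is convex in $M$. Consequently,

$$\frac12\frac d{d\tau}\|M-M^\circ\|^2\le L(0,M^\circ)-L(0,M).$$

The loss is nonincreasing along the flow. For $\|M(0)\|\le R$, integration therefore gives

$$L(0,M(\tau))\le\frac{\delta'}4+\frac{(R+\|M^\circ\|)^2}{2\tau}.$$

Fix $\tau_1$ for which the right side is at most $\delta'/2$.

The state of (1) at time $\tau_1$ is continuous in $(S(0),M(0),\eta)$ for $\eta\in[0,1]$, and hence uniformly continuous on compact sets. For small enough $\eta_0$, every flow in the statement thus satisfies $L(\tau_1)\le\delta'$ and $\|S(\tau_1)\|\le\delta'$. Theorem 3.1 applies from time $\tau_1$. ∎

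## C Limitations

**Theoretical Model.** Our model differs from the two-dimensional construction of Zhang et al. (2025). It has a first token and an arbitrary word vocabulary, its embeddings and values are fixed, and the numbers do not enter the attention scores. Its second layer cannot attend to the first token or to separators. We do not prove convergence for their parameterization. We also make no claim about multiple heads, MLPs, factorized query-key matrices or adaptive optimizers.

**Training Data.** Lemma A.2 uses short prompts with zero, one and two separators. These may be arbitrarily rare, but training only on single-separator prompts is not covered.

**Initialization and Rates.** We do not prove convergence from every initialization. For the squared loss, the result requires a low-loss starting point. The thresholds $\varepsilon_0$ and $\eta_0$ are not explicit and may be very small, and our convergence rates for the attention pattern are logarithmic. Whether pretrained language models obey a comparable law remains an empirical question.
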